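# Exact Robustness Probabilities of Counterfactual Explanations are Multiple Polylogarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic certificate for a counterfactual explanation is a lower bound on one number: the fraction of plausible model shifts under which the explanation stays valid. We determine which numbers this fraction can be. For a ReLU network with rational data and $N$ hidden neurons, it is a computable rational combination of multiple polylogarithms of order at most $N$ at rational points. Conversely, networks with at most $N$ hidden neurons span this whole space, and every such combination in $[0,1]$, of any order, is exactly the robust fraction of some network. As a consequence, the fraction can be computed deterministically to $m$ bits in polynomial time for every fixed architecture. Deciding whether it reaches a given threshold is Turing equivalent to deciding linear identities between multiple polylogarithm values, even for fully connected networks.

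## 1 Introduction

A counterfactual explanation (CFX) tells a person how to change an input so that a classifier reverses its decision. A rejected loan applicant may be told, for example, that a higher income would lead to approval. Acting on this advice takes time, and the bank may update its network meanwhile. *Plausible model shifts* (PMS) [3, 4] describe such updates by letting every parameter move by at most $\delta$.

Marzari, Leofante, Cicalese and Farinelli [1] showed that checking validity under all PMS is NP-hard. They proposed instead to certify that a CFX survives at least a fraction $R$ of the shifts. Their algorithm APΔS bounds this fraction by sampling, and they validate it by repeatedly bisecting the box of weights. Both procedures return bounds. We ask for the number itself: *what is the exact robust fraction, and which values can it take?*

If the input were perturbed instead of the weights, the answer would be a rational number, because the valid region would be a union of rational polytopes. In weight space, the region is bounded by hypersurfaces whose degree grows with the depth. Volumes of such sets generally have no closed form.

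We show that these particular volumes do have one, and we characterize them completely. In § 4 we prove that the robust fraction of a network with $N$ hidden neurons is a combination of multiple polylogarithms of order at most $N$. A simple network with two hidden neurons, for instance, has robust fraction
$$\frac{151}{72}-\log 2-\frac{\pi^2}{24}=0.99284\ldots$$
In § 5 we prove the converse, so that numbers such as $\pi^2/10$ and $\zeta(3)-1$ are robust fractions. In § 6 we show that the exact form of the guarantee in [1] is equivalent to an identity problem from number theory. None of the proofs uses a conjecture.

## 2 Related Work

Robustness under PMS has been approached through continuous optimization [3], interval abstractions [4] and sampling [1, 2]. Hamman et al. [5] give probabilistic guarantees for a different kind of shift. Kostrzewa and Zięba [6] test how far such certificates carry over to retraining. For the exact fraction, the results we know are hardness results. It is NP-hard to compute [1], and #P-hardness follows from Dyer and Frieze [7] even without hidden neurons. Isac et al. [8] relate verification to the theory of the real exponential field, but there the transcendental functions are the activations themselves. Our networks are piecewise linear.

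Volumes of rational semialgebraic sets are *periods* in the sense of Kontsevich and Zagier [9]. Lairez, Mezzarobba and Safey El Din [10] compute the volume of a fixed such set in time nearly linear in the precision. Our time bound also accounts for the size of the weights. Flajolet, Pelletier and Soria [11] realize polylogarithmic constants as success probabilities of coin-flipping procedures with unbounded running time.

Our proofs borrow several ideas. Moving noise from weights to neurons is the local reparameterization of Kingma et al. [12]. For uniform noise it leads to integrals of the type studied by Aomoto [13], whose connection with multiple polylogarithms is known; see [14]. We need a real, effective version of that connection which allows degenerate polytopes. We prove one using Lasserre's integration formula [15] and the usual calculus of iterated integrals [16, 17].

## 3 Background

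**Classification model.** A network is a finite directed acyclic graph with a separate weight on each edge. Input nodes hold the coordinates of $x$. A bias is the weight of an edge from an input fixed at $1$. Every other node $u$ computes $z_u=\sum_{v\to u}w_{vu}h_v$, where $h_v$ is the value of node $v$. Hidden neurons have value $h_u=\mathrm{ReLU}(z_u)$, and the output node gives $f_\theta(x)=z_{\rm out}$. The classifier $\mathcal M_\theta$ applies a sigmoid to $f_\theta$, so a CFX $x'$ is valid exactly when $f_\theta(x')\ge0$.

**Definition 1.** An *instance* consists of a network with weights $\theta$, an input $x'$ and a radius $\delta>0$, all rational. Its *robust fraction* is
$$\rho=\Pr[f_{\theta'}(x')\ge0],$$
where $\theta'$ is uniform in the box $[\theta-\delta,\theta+\delta]$.

This is the quantity that APΔS bounds from below.

**Multiple polylogarithms.** A *word* $\mathbf a=(a_1,\dots,a_n)$ is a list of rational *letters*. Put $I(u;\emptyset;v)=1$ and
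$$I(u;a_1,\dots,a_n;v)=\int_u^v I(u;a_1,\dots,a_{n-1};t)\,\frac{dt}{t-a_n}.$$
The integral is *admissible* if no letter lies strictly between $u$ and $v$, $a_1\ne u$ and $a_n\ne v$. Admissible integrals converge. We write $I(\mathbf a)=I(0;\mathbf a;1)$ and call $n$ its *order*. The usual term is "weight", which we reserve for networks.

**Definition 2.** $\mathcal L_n$ is the $\mathbb Q$-span of the admissible $I(\mathbf a)$ of order at most $n$, and $\mathcal L=\bigcup_n\mathcal L_n$.

Thus $\mathcal L_0=\mathbb Q$. By an affine substitution, $\mathcal L_n$ contains every admissible integral of order $n$ with rational endpoints. Examples are $\log q=I(1;0;q)$ and, for $n\ge2$, $\zeta(n)=-I(1,0,\dots,0)$.

We use three classical identities [16].

- *Shuffle:* $I(u;\mathbf a;v)\,I(u;\mathbf b;v)$ is the sum of $I(u;\mathbf c;v)$ over all interleavings $\mathbf c$ of $\mathbf a$ and $\mathbf b$. Hence $\mathcal L_i\mathcal L_j\subseteq\mathcal L_{i+j}$.
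- *Composition:* $I(u;\mathbf a;v)=\sum_{\mathbf a=\mathbf b\mathbf c}I(u;\mathbf b;s)\,I(s;\mathbf c;v)$.
- *Reversal:* reversing the word and swapping the endpoints multiplies the integral by $(-1)^n$.

For positive rationals $c=(c_1,\dots,c_n)$, put
$$J(c)=I(-c_1,\dots,-c_n)=\int_{0<t_1<\dots<t_n<1}\ \prod_{i}\frac{dt_i}{t_i+c_i}.$$

**Lemma 1.** *Every element of $\mathcal L_n$ can be effectively rewritten as a rational combination of $1$ and numbers $J(c)$ of order at most $n$.*

The proof is in § A.1.

## 4 The Robust Fraction has a Closed Form

**Theorem 2.** *The robust fraction of an instance with $N$ hidden neurons belongs to $\mathcal L_N$. An expression for it can be computed from the instance.*

The bound on the order does not depend on the number of weights or inputs. The reason is that we can integrate over neuron values instead of weights, and in these coordinates all boundaries are flat. Recall that a Laurent polynomial is a polynomial in the coordinates and their inverses.

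**Lemma 3.** *The robust fraction is a computable finite sum of integrals $\int_P g$. Each $P\subseteq[0,\infty)^n$ is a full-dimensional rational polytope with $n\le N$. Each $g$ is a Laurent polynomial over $\mathbb Q$ that is integrable on $P$.*

*Proof.* Visit the nodes in topological order. The weights entering $u$ are independent of all earlier values. Condition on these values, and let $y_1,\dots,y_m$ be the nonzero values of the predecessors of $u$. Let $\theta_1,\dots,\theta_m$ be the corresponding unshifted weights. If $m=0$, then $z_u=0$. Otherwise, inclusion–exclusion over the corners of the weight box gives
$$\Pr[z_u\le s]=\frac{\sum_{\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m\big(s-\sum_j\theta_jy_j+\delta\sum_j\epsilon_j|y_j|\big)_+^m}{m!\,(2\delta)^m\,|y_1\cdots y_m|}.\tag{1}$$
The derivative in $s$ is the conditional density of $z_u$.

Fix a set $A$ of hidden neurons. Consider the event that $x'$ is valid and exactly the neurons in $A$ are positive. On this event we know which $y_j$ occur in (1). Each $|y_j|$ is a rational constant or one of the variables $h_v$, $v\in A$.

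If a neuron in $A$ has $m=0$, the event is empty. Otherwise its probability is an integral over $[0,H]^A$, where $H$ is a rational bound on all neuron values. The integrand is the product of:

- the conditional density of $z_u$ at $h_u$, for each $u\in A$;
- the conditional probability that $z_u\le0$, for each hidden $u\notin A$;
- the conditional probability that $z_{\rm out}\ge0$.

The expressions inside the positive parts in (1) are rational affine functions of $(h_v)_{v\in A}$. Their zero sets cut $[0,H]^A$ into rational polytopes. On each polytope the integrand is a nonnegative Laurent polynomial with integral at most $1$. Summing over $A$ proves the lemma. ∎

Theorem 2 now follows from the next statement.

**Proposition 4.** *For $P$ and $g$ as in Lemma 3, $\int_Pg$ belongs to $\mathcal L_n$, and an expression for it can be computed.*

*Proof sketch.* Sweep a hyperplane across $P$. After partial fractions, the divergence theorem gives a first-order differential equation for the swept integral in terms of the swept integrals over the facets. Each dimension therefore adds at most one iterated integration. The complete proof is in § A.2. ∎

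The closed form can be evaluated quickly, as we show in § A.3.

**Proposition 5.** *For each fixed network graph, $\rho$ can be computed deterministically within $2^{-m}$ in time polynomial in $m$ and the bit size of the instance.*

For a fixed graph, distinguishing $\rho\ge1-\varepsilon$ from $\rho\le1-2\varepsilon$ therefore takes time polynomial in $\log(1/\varepsilon)$, with no confidence parameter. Uniform sampling needs on the order of $1/\varepsilon$ realizations. The cost of our procedure grows rapidly with the graph, so it does not replace sampling on large networks.

### 4.1 The Closed Form in Action

Take $x'=1$, $\delta=\frac12$ and
$$f_\theta(x)=\tfrac32-\tfrac12\,\mathrm{ReLU}\big(\tfrac12\,\mathrm{ReLU}(\tfrac12x)+\tfrac12\big).$$
After a shift, the second neuron has value $w_1w_2+b$, with all three variables uniform on $[0,1]$. The output bias is at least $1$, so the CFX can fail only when this value is $1+s$ with $0<s\le1$. The density there is $\Pr[w_1w_2>s]=1-s+s\log s$. The conditional failure probability is $s^2/(2(1+s))$. Hence
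$$1-\rho=\int_0^1\frac{s^2(1-s+s\log s)}{2(1+s)}\,ds=\log2+\frac{\pi^2}{24}-\frac{79}{72}.$$

## 5 Every Polylogarithmic Value Occurs

For the converse we must build prescribed integrals although every weight is noisy. We do so by arranging that only one corner of each weight box contributes to (1).

The networks in this section are trees in which each input node is used once. It suffices to treat $\delta=\frac12$. For another rational $\delta$, multiply all weights by $2\delta$ and divide each input at distance $d$ from the output by $(2\delta)^d$. This preserves the distribution of the output.

### 5.1 The Chain-gadget

Fix positive rationals $c_1,\dots,c_n$ and an integer $e\ge1$, and put $c_0=0$. Let $e_i=e$ if $c_i\ne c_{i-1}$, and $e_i=0$ otherwise. The *Chain-gadget* has nodes $n,n-1,\dots,0$, and all its inputs equal $1$.

Node $n$ has a single incoming edge, with weight in $[c_n,c_n+1]$. For $i=n,\dots,1$,
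$$z_{i-1}=w_i\,\mathrm{ReLU}(z_i)+b_{i,1}+\dots+b_{i,e_i}.$$
Here $w_i$ ranges over $[0,1]$. Each $b_{i,k}$ is the weight of an edge from its own input, and ranges over the unit interval with upper end $(c_{i-1}-c_i)/e$.

Put $\mu_0(c)=\Pr[z_0\ge0]$ and $\mu_1(c)=\mathbb E[\mathrm{ReLU}(z_0)]$.

**Lemma 6 (Chain-gadget).** *We always have $z_0\le1$. For $\nu\in\{0,1\}$, we have $\mu_\nu(c)-\kappa_\nu(c)J(c)\in\mathcal L_{n-1}$, where*
$$\kappa_\nu(c)=\frac{(-c_1)^{e+\nu+1}}{(e+\nu+1)!}\prod_{i\ge2,\ c_i\ne c_{i-1}}\frac{(c_{i-1}-c_i)^e}{e!}\ \ne0.$$

*Proof.* Put $t_i=z_i-c_i$, so that $t_n$ is uniform on $[0,1]$. If $t_i\le0$, then $t_{i-1}\le0$. If $t_i>0$, then
$$t_{i-1}=t_i-\xi_0(t_i+c_i)-\xi_1-\dots-\xi_{e_i},$$
with independent $\xi_k$ uniform on $[0,1]$. In particular, every $t_i$ is at most $1$.

Write $(K\phi)(t)=\int_0^t\phi$. Each subtracted term is uniform on an interval starting at $0$ of length at least $t_i$. So, for $\phi$ vanishing on $(-\infty,0]$ and $0<t\le1$,
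$$\mathbb E[\phi(t_{i-1})\mid t_i=t]=\frac{(K^{e_i+1}\phi)(t)}{t+c_i}.$$
Since $e_1\ge1$, the variable $z_0$ has no atom. Therefore $\mu_\nu(c)=\Phi_n(1)$, where
$$\Phi_0=\frac{t^{\nu+1}}{(\nu+1)!},\qquad \Phi_i=K\Big(\frac{K^{e_i}\Phi_{i-1}}{t+c_i}\Big).$$

Let $U_i$ be the span over $\mathbb Q[t]$ of the functions $I(0;\mathbf a;t)$ with at most $i$ letters, all negative. Suppose $G$ is such a function with last letter $-\gamma$, and $G^-$ omits that letter. Integration by parts gives
$$K\big((t+\gamma)^kG\big)=\frac{(t+\gamma)^{k+1}}{k+1}\,G-\frac{K\big((t+\gamma)^kG^-\big)}{k+1}.\tag{2}$$
By induction, $KU_i\subseteq U_i$. For a polynomial $p$, division by $t+c_i$ then gives
$$K\Big(\frac{p(t)\,I(0;\mathbf a;t)}{t+c_i}\Big)\equiv p(-c_i)\,I(0;\mathbf a,-c_i;t)\pmod{U_{|\mathbf a|}}.\tag{3}$$

Put $G_i=I(0;-c_1,\dots,-c_i;t)$. By (3),
$$\Phi_1\equiv\frac{(-c_1)^{e+\nu+1}}{(e+\nu+1)!}\,G_1\pmod{U_0}.$$
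Suppose $\Phi_{i-1}\equiv\kappa G_{i-1}$ modulo $U_{i-2}$. By (2), $K^{e_i}\Phi_{i-1}\equiv\kappa(t+c_{i-1})^{e_i}G_{i-1}/e_i!$ modulo $U_{i-2}$. By (3), $\Phi_i\equiv\kappa(c_{i-1}-c_i)^{e_i}G_i/e_i!$ modulo $U_{i-1}$, where $0^0=1$. Evaluating $\Phi_n$ at $1$ proves the lemma. ∎

**Theorem 7.** *For every rational $\delta>0$ and every $N$, the robust fractions of networks with at most $N$ hidden neurons span exactly $\mathcal L_N$ over $\mathbb Q$.*

*Proof.* Theorem 2 gives one inclusion. For the other we use induction on $N$, the case $N=0$ being clear. For $c$ of length $N$, $\mu_0(c)$ is the robust fraction of a network with $N$ hidden neurons. By Lemma 6 and induction, the span contains $J(c)$. Lemma 1 finishes the proof. ∎

### 5.2 Realizing a Value Exactly

Theorem 7 allows large coefficients, and a probability cannot simply be multiplied by a large number. We remove them by subdividing the domain of integration.

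**Theorem 8.** *For every rational $\delta>0$, the set of all robust fractions at radius $\delta$ is exactly $\mathcal L\cap[0,1]$.*

*Proof.* We first claim that, for every $y\in\mathcal L_n$ and $\varepsilon>0$,
$$y=r+\sum_k\gamma_k\,\mu^{(k)}\qquad\text{with}\quad\sum_k|\gamma_k|<\varepsilon.\tag{4}$$
Here the sum is finite, $r$ and the $\gamma_k$ are rational, and each $\mu^{(k)}$ is the mean $\mu_1$ of some Chain-gadget.

The numbers that admit (4) for every $\varepsilon$ form a $\mathbb Q$-vector space containing $\mathbb Q$. By Lemma 1 and induction on $n$, it suffices to treat $y=J(c)$ of order $n$.

Fix an integer $T$. Write $t_i=(j_i+s_i)/T$, with integers $0\le j_i<T$ and $0<s_i<1$. The order of the $t_i$ is determined by the $j_i$ and the order of the $s_i$. Moreover $dt_i/(t_i+c_i)=ds_i/(s_i+Tc_i+j_i)$. Hence $J(c)$ is a sum of at most $n!\,T^n$ terms $J(c')$, where each $c'$ is a permutation of some $(Tc_i+j_i)_i$.

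Let $q$ be a common denominator of the $c_i$. Then $c'_1\ge T/q$, and distinct entries of $c'$ differ by at least $1/q$. With $e=n$ we get $|\kappa_1(c')|\ge CT^{n+2}$, where $C>0$ depends only on $n$ and $q$. Lemma 6 gives
$$J(c)=\sum_{c'}\frac{\mu_1(c')}{\kappa_1(c')}+y',\qquad y'\in\mathcal L_{n-1}.$$
The absolute values of the coefficients sum to $O(T^{-2})$. Choose $T$ to make this less than $\varepsilon/2$, then apply the induction hypothesis to $y'$ with $\varepsilon/2$. This proves (4).

The fractions $0$ and $1$ are trivial to realize, so let $0<y<1$. Apply (4) with $\varepsilon<\frac13\min(y,1-y)$. Since each $\mu^{(k)}$ lies in $[0,1]$, we have $2\varepsilon<r<1-2\varepsilon$.

Take disjoint copies of the gadgets, and turn their last nodes into hidden neurons $g_k\in[0,1]$. Add an input with a large rational value $X$, and define the output
$$f=\sum_kv_kg_k+bX,$$
where $v_k$ is centered at $X\gamma_k$ and $b$ ranges over $[r-1,r]$. For large $X$, the variable $S=\sum_kv_kg_k/X$ always satisfies $|S|\le2\varepsilon$. Thus $\Pr[f\ge0\mid S]=r+S$, and $\rho=r+\mathbb E[S]=y$.

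The opposite inclusion is Theorem 2. ∎

## 6 Exact Certification is Identity Testing

Removing the confidence parameter from the guarantee of [1] gives the first problem below. We compare it with the second.

> **Exact-Fraction Problem (EFP)**
> **Input:** an instance and a rational $R$.
> **Output:** yes $\iff\rho\ge R$.

> **Polylogarithm-Identity Problem (PIP)**
> **Input:** rationals $r_k$ and admissible words $\mathbf a_k$.
> **Output:** yes $\iff\sum_kr_kI(\mathbf a_k)=0$.

PIP is a case of Kontsevich and Zagier's problem of deciding equality of periods [9]. By the shuffle identity, it includes deciding whether a given rational polynomial in $\zeta(2),\zeta(3),\zeta(5),\dots$ vanishes. We know of no unconditional algorithm for it.

The gadgets of § 5 are sparse. In a fully connected network the zero weights also shift, so different gadgets would interfere. The next result handles this case by a different construction.

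**Proposition 9.** *Fix rationals $\delta>0$ and $0<R<1$. Given $y\in\mathcal L$, one can construct an instance of radius $\delta$ and a rational $\varepsilon>0$ such that $\rho=R+\varepsilon y$. The network is layered and fully connected, with a bias at every neuron.*

*Proof sketch.* Two hidden layers suffice to make $y$ the expectation of a polynomial in the neuron values. A ReLU whose bias noise dominates its input turns a $k$-th power into a polynomial of degree $k+1$ in expectation. Each further layer can therefore lower the degree of the polynomial to be read out, until it is affine. The complete proof is in § A.4. ∎

**Theorem 10.** *EFP and PIP are Turing equivalent. This remains true when EFP is restricted to fully connected networks with any fixed rationals $\delta>0$ and $R\in(0,1)$.*

*Proof.* To solve EFP, compute an expression for $\rho-R$ by Theorem 2 and ask PIP whether it vanishes. If it does not, approximate it as in § A.3 until its sign is known.

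To solve PIP for a number $y$, apply Proposition 9 to $y$ and to $-y$. Both instances satisfy $\rho\ge R$ exactly when $y=0$. ∎

These reductions are computable, and we do not claim that they run in polynomial time. The proof also shows that the only obstacle to deciding EFP is recognizing an exact tie.

## 7 Conclusions

We characterized the quantity behind probabilistic certification under PMS. The robust fractions of ReLU networks are exactly the numbers in $\mathcal L\cap[0,1]$, and the number of hidden neurons corresponds to the order of the polylogarithms. This gives deterministic high-precision certification for fixed architectures and identifies the exact threshold problem with PIP.

Our results concern independent uniform shifts, so they do not cover shared weights or Euclidean balls. We also leave open which values occur with one hidden layer, and whether fully connected networks attain every value in Theorem 8 without the rescaling of Proposition 9.

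## A Supplementary Material

### A.1 The proof of Lemma 1

For rational $\lambda>0$, the substitution $t=\lambda s/(1+(\lambda-1)s)$ preserves $[0,1]$ and its order. Whenever the denominators below are nonzero,
$$\frac{dt}{t-a}=\frac{ds}{s-a'}-\frac{ds}{s-b},\qquad a'=\frac a{a+\lambda(1-a)},\quad b=\frac1{1-\lambda}.\tag{5}$$
The letter $0$ is fixed. For $a\notin[0,1]$, both $a'$ and $b$ are negative when $\lambda$ is large, and both exceed $1$ when $\lambda$ is small.

Let $\mathcal L_n^+$ be the span of the $I(\mathbf a)$ of order at most $n$ with no letter in $[0,1]$. By (5) with large $\lambda$, it suffices to prove $\mathcal L_n=\mathcal L_n^+$. We use induction on $n$. By the shuffle identity, a product of shorter integrals with total order at most $n$ then lies in $\mathcal L_n^+$.

Let $W$ be the set of admissible words of length $n$ without the letter $1$. Cutting the path at $\frac12$, reversing its second half and rescaling shows that these words span $\mathcal L_n/\mathcal L_n^+$. The *type* of a word records all equalities and inequalities among its letters, $0$ and $1$. There are finitely many types.

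**The class of $I(\mathbf a)$ in $\mathcal L_n/\mathcal L_n^+$ depends only on the type of $\mathbf a\in W$.** Move all copies of one nonzero letter $z$ from $z_0$ to $z_1$, along a closed interval that avoids $[0,1]$ and the other letters. Write $F_{\mathbf a}(z)$ for the integral.

Differentiate in $z$ the factor $1/(t_i-z)$, and integrate out $t_i$. This replaces the factor by
$$\frac1{t_{i-1}-z}-\frac1{t_{i+1}-z},\qquad t_0=0,\quad t_{n+1}=1.$$
When we sum over $i$, the double poles from adjacent copies of $z$ cancel in pairs. Partial fractions turn the remaining terms into a sum of terms $\pm F_{\mathbf b}(z)/(z-p)$. Here $|\mathbf b|=n-1$, and $p$ is $0$, $1$ or another letter.

A word with a leading zero could arise only when $a_1=z$ and $a_2=0$. In that case the two terms for $i=1$ combine to $-1/(z(t_2-z))$. So all the words $\mathbf b$ are admissible.

Iterating, $F_{\mathbf a}(z_1)-F_{\mathbf a}(z_0)$ is a sum of terms $\pm F_{\mathbf b}(z_0)\,I(z_0;\mathbf p;z_1)$, with $|\mathbf b|+|\mathbf p|=n$ and $|\mathbf b|<n$. The letters of $\mathbf p$ avoid the closed interval between $z_0$ and $z_1$. By induction, each term lies in $\mathcal L_n^+$.

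Any two words of the same type are joined by such moves. First move the letters that must increase, largest first, and then those that must decrease, smallest first.

**All classes vanish.** Let $X$ be the finite vector of classes, indexed by types. By (5) with small $\lambda$, each entry of $X$ is an integer combination of classes of words whose nonzero letters exceed $1$. Such a word has class zero if it has no zero letter.

Otherwise, replace it by a word of the same type whose nonzero letters are rational squares. The substitution $t=s^2$ gives
$$\frac{dt}t=2\,\frac{ds}s,\qquad\frac{dt}{t-p^2}=\frac{ds}{s-p}+\frac{ds}{s+p}.$$
So the class is twice an integer combination of entries of $X$. Hence $X=2AX$ for an integer matrix $A$. The determinant of $\mathrm{Id}-2A$ is odd, and therefore $X=0$.

Each congruence above has an explicit remainder in $\mathcal L_n^+$. Solving the linear system with these remainders makes the rewriting effective. ∎

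### A.2 The proof of Proposition 4

Call a function *split* if it is a polynomial divided by a product of affine functions, all with rational coefficients. Let $V$ be a bounded open interval with rational endpoints and midpoint $v$. Define $\mathcal H_n(V)$ as the span of the functions
$$c\,r(s)\,I(v;\mathbf a;s),$$
where $c\in\mathcal L_i$, $i+|\mathbf a|\le n$, the function $r$ is split, and no letter or pole lies in $V$. By the composition identity, these spaces are preserved under restriction to rational subintervals.

**Lemma 11.** *(a) If $F'\in\mathcal H_{n-1}(V)$, then $F-F(v)\in\mathcal H_n(V)$.*

*(b) If $F\in\mathcal H_n(V)$, then its values at rational points of $V$, and any finite limits at the endpoints, belong to $\mathcal L_n$.*

*Proof.* (a) Write $r=q'+\sum_ac_a/(s-a)$ with $q$ split. Integrating against a simple pole appends a letter. For the term $q'$, integrate by parts. The remaining integral has a shorter word, so induction on $|\mathbf a|$ applies.

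(b) The claim for interior points is immediate. Let $p$ be an endpoint and put $\sigma=|s-p|$. Say that a function has *level $n$* if, near $p$, it is a polynomial in $\log\sigma$ whose coefficients are convergent Laurent series in $\sigma$, with finite principal parts and coefficients in $\mathcal L_n$. Levels add under multiplication, and split functions have level $0$. If such a function has a finite limit, that limit is its constant term.

It remains to show that $I(v;\mathbf a;s)$ has level $|\mathbf a|$. We use induction on $|\mathbf a|$, and then on the number $k$ of trailing letters equal to $p$.

If $k=0$, termwise integration handles every coefficient except the constant term. That term is the admissible integral $I(v;\mathbf a;p)$.

If $k\ge1$, write $\mathbf a=(\mathbf b,p)$. The shuffle expansion of $I(v;\mathbf b;s)\,I(v;p;s)$ contains $I(v;\mathbf a;s)$ exactly $k$ times. Its other words have $k-1$ trailing letters $p$. Since $I(v;p;s)=\log\sigma-\log|v-p|$ has level $1$, the claim follows. ∎

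**Lemma 12.** *Let $Q\subset\mathbb R^j$ be a full-dimensional rational polytope and $\ell$ a rational affine function. Let $g$ be split, with denominator nonzero on $Q\cap\{\ell>0\}$. For $s>0$ put*
$$F(s)=\int_{Q\cap\{\ell\ge s\}}g.$$
*There are rationals $0=s_0<\dots<s_k$ such that $F\in\mathcal H_j((s_{i-1},s_i))$ for every $i$, and $F=0$ beyond $s_k$.*

Since $F$ is left-continuous, Lemma 11(b) then gives $F(s)\in\mathcal L_j$ for every rational $s>0$.

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

It suffices to treat nonconstant $\ell$. Indeed, a constant $\ell\le0$ gives $F=0$. A positive constant gives a step function with value $\int_Qg$. This value lies in $\mathcal L_j$ by the nonconstant case, applied to a function that is at least $1$ on $Q$. So assume that $\ell$ is nonconstant, which makes $F$ continuous.

We first simplify $g$. Suppose the distinct factors $\lambda_i$ of its denominator have dependent linear parts, so that $\sum_i\alpha_i\lambda_i=\alpha_0$ nontrivially. If $\alpha_0\ne0$, use the identity $1=\sum_i\alpha_i\lambda_i/\alpha_0$. Otherwise choose $k$ with $\alpha_k\ne0$, and use $1=-\sum_{i\ne k}\alpha_i\lambda_i/(\alpha_k\lambda_k)$. Multiply repeatedly by this identity, stopping in each term when a factor has disappeared from the denominator.

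After finitely many rounds, the factors in each term have independent linear parts. Complete them to rational affine coordinates and expand the numerator. By linearity, we may thus assume that $g$ is a Laurent monomial in such coordinates.

Let $o$ be the origin of these coordinates, and put $p=\ell(o)$ and $D=j+\deg g$. Then $\operatorname{div}((x-o)g)=Dg$. Suppose $s$ is not the value of $\ell$ at a vertex. The divergence theorem on $Q\cap\{\ell\ge s\}$ gives
$$D\,F(s)=G(s)+(s-p)F'(s).\tag{6}$$
The last term is the flux through the slice $\ell=s$. The term $G$ is the flux through the facets of $Q$ that meet $\{\ell>0\}$.

Parametrize each such facet by dropping a coordinate. Its flux is then a rational multiple of an integral of the kind in the lemma, in dimension $j-1$. So $G$ is piecewise in $\mathcal H_{j-1}$. For rational $s$, the slice integral $F'(s)$ also belongs to $\mathcal L_{j-1}$ by induction.

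Refine the partition for $G$ so that no piece contains $p$ or a vertex value of $\ell$. On a piece $V$ with midpoint $v$, equation (6) gives
$$\big((s-p)^{-D}F\big)'=-(s-p)^{-D-1}G\in\mathcal H_{j-1}(V).$$
By Lemma 11(a), it remains to show that $F(v)\in\mathcal L_j$.

If $D\ne0$, this follows from (6) at $s=v$. If $D=0$, then $F-F(v)\in\mathcal H_j(V)$. By Lemma 11(b), $F(v)$ differs from the value of $F$ at each positive endpoint of $V$ by an element of $\mathcal L_j$. Start where $F=0$ and move left through the pieces. ∎

To prove Proposition 4 for $n\ge1$, divide $P$ according to which coordinate is smallest. On each part, apply Lemma 12 with $\ell$ equal to that coordinate. Since $g$ is integrable, its integral is $\lim_{s\downarrow0}F(s)$. This lies in $\mathcal L_n$ by Lemma 11(b). The case $n=0$ is trivial.

All steps are explicit. Limits are known to exist and are read off as constant terms, so no zero test in $\mathcal L$ is needed. ∎

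### A.3 The proof of Proposition 5

In the proof of Theorem 2, the numbers of polytopes, faces and terms are bounded in terms of the graph alone, and so are all exponents. For a fixed graph, the construction therefore uses a bounded number of rational operations and comparisons. On an instance of bit size $B$, it returns a bounded number of terms whose letters and coefficients have $O(B)$ bits.

To evaluate one term $I(\mathbf a)$, cut $[0,1]$ into $O(B)$ dyadic intervals that shrink geometrically toward $0$ and $1$. Choose each interval at most half as long as its distance from every letter that is not one of its endpoints.

Composition expresses $I(\mathbf a)$ as a sum of $O(B)^N$ products of at most $N$ integrals over these intervals. Reverse the last interval and rescale each interval to $[0,1]$. Every factor becomes $\pm I(\mathbf b)$, where $b_1\ne0$ and all nonzero letters have absolute value at least $2$.

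The coefficient of $s^k$ in $I(0;\mathbf b;s)$ has absolute value at most $2^{-k}$, by induction on the word. Appending the letter $0$ divides this coefficient by $k$. For a nonzero letter $b$, multiplication by $1/(s-b)$ gives a coefficient of $s^{k-1}$ bounded by $k2^{-k}$, and integration divides it by $k$.

Truncating these series after $O(m+B)$ terms gives the required accuracy in polynomial time. For an arbitrary graph, the same procedure still approximates $\rho$ to any requested precision. ∎

### A.4 The proof of Proposition 9

**Integrals over simplices.** Apply Lemma 1 to $y$, and substitute $h_i=t_i+c_i$. Pad the domains with factors $[1,2]$ to a common dimension $n\ge1$, then triangulate and rescale. This writes $y$ as a sum of integrals $\int_\Sigma\psi$. Each $\psi$ is a Laurent polynomial over $\mathbb Q$, and each $\Sigma$ is a closed rational simplex inside $(0,2\delta]^n$.

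We next make each integrand vanish on the boundary. Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of $\Sigma$, and let $v_j$ be its $j$-th vertex. The vector field $Y=v_j-h$ is tangent to all facets except $\lambda_j=0$. For a multi-index $\alpha$,
$$\operatorname{div}(\lambda_j\lambda^\alpha\psi\,Y)=(\alpha_j+1)\lambda^\alpha\psi+\lambda_j\lambda^\alpha\big(Y\cdot\nabla\psi-(|\alpha|+n+1)\psi\big).$$
The left side integrates to zero over $\Sigma$. So we can replace $\lambda^\alpha\psi$ by $\lambda_j\lambda^\alpha$ times another Laurent polynomial without changing the integral. By repetition, we may assume that the integrand is $\prod_j\lambda_j^{n+2}$ times a Laurent polynomial.

For a rational affine function $\ell$, put $E_\ell=\ell^{n+2}/(h_1\cdots h_n)$. As $\ell$ ranges over the functions positive on $[0,2\delta]^n$, the powers $\ell^{n+2}$ span all polynomials of degree at most $n+2$. The span of these $E_\ell$ therefore contains every $h_i$ and $1/h_i$. Consequently $y$ is a rational combination of integrals
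$$\int_\Sigma E_{\ell_1}\cdots E_{\ell_k},\tag{7}$$
where all $\ell_i$ are nonnegative on $\Sigma$, and the list includes $\lambda_0,\dots,\lambda_n$.

**The first two layers.** Take $x'=0$. The first layer has $n$ neurons with biases in $[0,2\delta]$, so its value $h$ is uniform on $[0,2\delta]^n$.

Let $\eta>0$ be a small rational. The second layer has a separate neuron for each occurrence of a factor $E_\ell$ in the integrals (7). The upper ends of its weight and bias intervals are the coefficients of $\eta\ell$. Its value is thus
$$g=\mathrm{ReLU}\Big(\eta\ell(h)-2\delta\big(\xi_0+\textstyle\sum_i\xi_ih_i\big)\Big),$$
with independent $\xi_i$ uniform on $[0,1]$. For small $\eta$, we have $\eta\ell(h)\le2\delta\min(1,h_1,\dots,h_n)$ throughout the corresponding simplex $\Sigma$. There
$$\mathbb E[g\mid h]=\frac{\eta^{n+2}}{(n+2)!\,(2\delta)^{n+1}}\,E_\ell(h).$$
Outside $\Sigma$, some $\lambda_j$ is negative and its neuron is zero.

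The neurons are independent given $h$. So the product of the neurons belonging to (7) has expectation equal to a positive rational multiple of (7). Hence $y=\mathbb E[P(g)]$ for a rational polynomial $P$ in the second layer. The width of this layer and the degree of $P$ do not depend on $\eta$, and all its values are $O(\eta)$.

**Lowering the degree.** Suppose the current layer satisfies $g\in[0,\beta]^W$ for a positive rational $\beta=O(\eta)$. Suppose also that $y=\mathbb E[P(g)]$, where $P$ has degree at most $d$ and $d\ge2$. Put $\beta'=(d+\delta)W\beta$, which is at most $\delta$ for small $\eta$.

Add a fully connected layer with one neuron $g'_\tau$ for each $\tau\in\{0,\dots,d\}^W$. Its weights $w$ are centered at $\tau$, and its bias ranges over $[\beta'-2\delta,\beta']$. Since $|w\cdot g|\le\beta'$, we have $0\le g'_\tau\le2\beta'$, and the bias interval contains $-w\cdot g$. Therefore, for $k\ge1$,
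$$\mathbb E[(g'_\tau)^k\mid g]=\frac{\mathbb E_w\,(w\cdot g+\beta')^{k+1}}{2\delta(k+1)}.$$
As a polynomial in $\tau$, the numerator has top-degree part $(\tau\cdot g)^{k+1}$. Its mixed finite differences of order $k+1$ at $\tau=0$ give nonzero rational multiples of all monomials of degree $k+1$ in $g$. For $k=1$, its first differences also give $g_i^2+2\beta'g_i$, and hence $g_i$.

So there is a rational polynomial $P'$ of degree at most $d-1$ with $\mathbb E[P'(g')\mid g]=P(g)$. Repeat until the polynomial is affine. The number of layers and their widths do not depend on $\eta$, so one sufficiently small $\eta$ works throughout.

**The output.** We now have $y=\gamma_0+\sum_k\gamma_k\mathbb E[g_k]$ for the last hidden layer, with rational $\gamma_k$. Center the output weights $v_k$ at $2\delta\varepsilon\gamma_k$. Let the output bias be $2\delta(\varepsilon\gamma_0+b)$, with $b$ uniform on $[R-1,R]$. Put
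$$S=\varepsilon\gamma_0+\frac1{2\delta}\sum_kv_kg_k.$$
Choose $\eta$ small, and then $\varepsilon$ small, so that $|S|\le\min(R,1-R)$ always holds. The CFX is valid exactly when $b\ge-S$. Therefore $\rho=R+\mathbb E[S]=R+\varepsilon y$. ∎
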